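# Limits of Conditional Independence: Two-Agent Knowledge on Boolean Trees Simulates Monadic Second-Order Logic on Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Meyden has shown that conditional independence and variable elimination can greatly accelerate epistemic model checking. We study how far such methods can go when the dependency graph is a tree of boolean variables. We show that on such trees, formulas with two agents and one atomic proposition simulate monadic second-order logic on words. Model checking these formulas is therefore PSPACE-complete. It is NP-hard already at knowledge depth $O(\log^* n)$, where $n$ is the size of the tree. At depth $k$ it can be done in time linear in the input, times a tower of exponentials of height $k+O(1)$. Unless P = NP, a tower of height $\Omega(k)$ is necessary, even if the linear factor is relaxed to a polynomial. We also give formulas of depth $O(\log^* n)$ whose truth sets, unconditionally, require binary decision diagrams of size $2^{\Omega(n/\log^2 n)}$, in every variable order and after every truth-preserving marginalization.

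## 1 Introduction

Epistemic model checking determines what agents with partial observations know about a system and about each other's knowledge. Its main obstacle is the number of variables involved, particularly when agents have perfect recall. Van der Meyden [11] attacks this obstacle with methods from Bayesian nets. A program is unfolded into a dependency graph, d-separation identifies the variables relevant to a formula, and the other variables are eliminated. The reduced model is then checked using binary decision diagrams (BDDs). On several protocols this gives speedups of orders of magnitude.

For Bayesian nets, these methods come with a guarantee: inference takes linear time on a tree of boolean variables. The method of [11] has no such guarantee, since it retains all observations that d-separation cannot dismiss. One might hope to obtain one through a better relevance analysis, a better elimination order, or a way to eliminate observed variables too.

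We determine what is possible on trees, up to a constant factor in the height of a tower of exponentials. Observed variables can indeed be eliminated, by a standard composition argument. For a fixed number of agents and one atomic proposition, the cost per variable is a tower of height $k+O(1)$, where $k$ is the nesting depth of knowledge operators. Our main contribution is a construction showing that this cannot be substantially improved.

The construction uses very restricted models. The dependency graph is a binary tree. Each variable is obtained from its parent by conjunction or disjunction with a fresh nondeterministic bit. Each variable is observed by exactly one of two agents, and formulas mention just one variable. We show that such models simulate monadic second-order logic on words (Theorem 1). This has three consequences for trees of size $n$.

1. Model checking is PSPACE-complete, even for the unfoldings of one fixed program that carries a single bit from each clock tick to the next. On the trees we construct, it is NP-hard at depth $O(\log^* n)$. Unless P = NP, an algorithm that is otherwise polynomial needs a factor that is a tower of height $\Omega(k)$ (Theorem 2).
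2. Some formulas of depth $O(\log^* n)$ require BDDs of size $2^{\Omega(n/\log^2 n)}$. No choice of relevance function, elimination order or BDD variable order in the method of [11] avoids this (Theorem 3).
3. A message passed across a separator consisting of one boolean variable can require a number of bits that is a tower of height $\Omega(k)$ (Theorem 4).

The last two results use no complexity assumption.

Section 2 fixes notation, and Section 3 illustrates the mechanism behind the construction. Section 4 proves the upper bound. Section 5 constructs the trees and Section 6 gives the simulation. Section 7 derives the lower bounds. Section 8 discusses earlier work and open questions.

## 2 Background: Epistemic Logic and Structured Models

We use the framework of [11], with all variables boolean. An *epistemic variable structure* is a tuple $\mathcal M=(A,O,V)$. Here $V$ is a finite set of variables, $A$ is a set of assignments to $V$, called *worlds*, and $O_i\subseteq V$ is the set observed by agent $i$. We write $\alpha\sim_i\beta$ when the worlds $\alpha,\beta$ agree on $O_i$.

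Formulas are built from variables using $\neg$, $\land$ and $K_i$. The formula $K_i\phi$ holds at $\alpha$ if $\phi$ holds at all worlds $\beta\sim_i\alpha$. We abbreviate $\neg K_i\neg$ to $\hat K_i$. The *depth* of a formula is its maximal nesting of knowledge operators. The *model checking problem* is to decide whether $\phi$ holds at all worlds, written $\mathcal M\models\phi$.

A *structured model* presents $A$ by a directed acyclic graph on $V$ and, for each variable $v$, a table $s_v$ of allowed assignments to $v$ and its parents. Every assignment to the parents must allow some value of $v$. The worlds are the assignments allowed by all tables.

**Definition 1.** An *implication tree* is a structure presented by a structured model such that:

- the graph is a rooted tree, and each vertex has at most two children;
- the root is unconstrained, and the table of each other variable $v$, with parent $u$, is either $v\le u$ or $v\ge u$;
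- there are two agents, and $O_1,O_2$ partition $V$.

The two tables describe the programs $\mathit{rand}(r);\,v:=u\land r$ and $\mathit{rand}(r);\,v:=u\lor r$, where $\mathit{rand}$ chooses a value nondeterministically.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. Let $\log^*N$ be the least $h$ with $\mathrm{tow}(h)\ge N$. We write $[n]$ for $\{1,\dots,n\}$.

## 3 Example: A Chain of Relays

Suppose that $v_0\le v_1\le\dots\le v_{2\ell}$, with agent 1 observing the even-numbered variables and agent 2 the odd-numbered ones. This describes a message that starts at $v_{2\ell}$ and is passed back and forth until it is lost, as in the electronic mail game [15].

Agent 1's observation amounts to a counter between $0$ and $\ell+1$: the number of ones it sees. Define
$$\Diamond=\hat K_1\hat K_2,\qquad \Box=K_1K_2 .$$
These operators range over changes of the counter by at most one. A chain that is all zeros or all ones therefore stores a bit that cannot be flipped in $\ell$ steps.

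We will store a subset of $[n]$ in $n$ such chains. The difficulty is that all chains move at once, and that a formula sees only one variable of the whole tree. We need to select chains and compare them position by position, without adding a cycle to the graph.

## 4 Fusion of Knowledge Types

We first give the upper bound. The Fusion algorithm [16] eliminates variables in a given order. For each variable, it joins the tables containing that variable and projects it away. Finally it joins the remaining tables. The *width* of the order is the largest number of variables in one of these joins. On a tree, all variables except a given $p$ can be eliminated with width at most two, by repeatedly choosing a leaf other than $p$ of the remaining undirected tree.

To handle knowledge, we run the same algorithm on sets of types. This is an instance of the composition method [6], using types like the $k$-trees of [10].

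**Proposition 1.** *Fix the number of agents and a width $d$. Given a structured model, a formula $\phi$ of depth $k$, and an elimination order of width at most $d$ for the variables not in $\phi$, model checking takes time $\mathrm{tow}(k+O(1))\cdot(|V|+|\phi|)$.*

*Proof.* In a Kripke structure, let $\mathrm{tp}_0(\alpha)$ be the assignment at the world $\alpha$, and let
$$\mathrm{tp}_{t+1}(\alpha)=\bigl(\mathrm{tp}_t(\alpha),\ (\{\mathrm{tp}_t(\beta):\beta\sim_i\alpha\})_i\bigr).$$
The truth of a formula of depth at most $k$ can be read from $\mathrm{tp}_k(\alpha)$. With $g$ agents and at most $d$ variables, there are at most $N_t$ possible $t$-types, where $N_0=2^d$ and $N_{t+1}=N_t2^{gN_t}$. For $c=2(g+1)$ we have $cN_{t+1}\le 2^{cN_t}$. Hence $N_k\le\mathrm{tow}(k+O(1))$.

The *product* of two Kripke structures has as worlds the pairs that agree on shared variables, with componentwise relations. The type of a pair is a function $\sigma*\tau$ of the types of its components. At level zero it is the union of the assignments, and at higher levels
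$$(\sigma,(P_i)_i)*(\tau,(Q_i)_i)=\bigl(\sigma*\tau,\ (\{\sigma'*\tau':\sigma'\in P_i,\ \tau'\in Q_i\})_i\bigr),$$
where only pairs $\sigma',\tau'$ whose assignments agree on shared variables are used.

To *hide* a variable, delete it from all assignments, keeping the worlds and relations. On types, this deletes the variable throughout. A variable occurring in only one factor of a product may be hidden before the product is formed.

Regard each table $s_v$ as a Kripke structure in which agent $i$ observes the variables of the table that lie in $O_i$. The product of these structures is isomorphic to $\mathcal M$. Thus Fusion, with product and hiding as its operations, yields $\mathcal M$ with all variables outside $\phi$ hidden. Store only the set of $k$-types realized in each intermediate structure. There are $O(|V|)$ operations. Each takes time polynomial in $N_k$, by tabulating its action on types level by level. Evaluating $\phi$ on the final types takes time $|\phi|\cdot N_k^{O(1)}$. ∎

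## 5 Ranked Trees

### 5.1 States and Steps

A *ranked tree* is a finite tree whose edges are oriented as *arrows*, with an integer rank $\rho(v)$ for each node. Each arrow $u\to v$ must satisfy $\rho(v)-\rho(u)\in\{0,1\}$, and it is *rising* if the difference is one. Arrows denote implications and need not point away from a root.

Write $u\preceq v$ if there is a directed path, possibly empty, from $u$ to $v$. We then say that $u$ is *below* $v$. Write $u\preceq_t v$ if in addition $\rho(v)-\rho(u)\ge t$. A *state* is a boolean assignment $x$ to the nodes with $x(u)\le x(v)$ whenever $u\preceq v$.

To obtain an epistemic variable structure, subdivide each rising arrow by a new variable, its *midpoint*. The worlds are the assignments that are nondecreasing along all the resulting arrows. Agent 1 observes the nodes and agent 2 observes the midpoints. If all degrees are at most three, choosing a root of degree at most two presents this structure as an implication tree.

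Each world restricts to a state, and each state extends to a world. Two states $x,y$ have extensions with the same midpoint values exactly when
$$x(u)\le y(v)\quad\text{and}\quad y(u)\le x(v)\qquad\text{for every rising arrow }u\to v.$$
Indeed, the midpoint can then be given the value $\max(x(u),y(u))$. Call such states *adjacent*. Call $y$ a *$t$-successor* of $x$ if it is reachable by $t$ steps of this reflexive and symmetric relation.

If the truth of $\psi$ depends only on the state, the same holds for $\Diamond\psi$ and $\Box\psi$. These say that $\psi$ holds at some adjacent state, or at all adjacent states, respectively. Our formulas will be built from one node using $\Diamond$, $\Box$ and boolean connectives, so we evaluate them at states.

For $t\ge0$ define
$$(\mathrm{lo}_t x)(v)=\max\{x(u):u\preceq_t v\},\qquad (\mathrm{hi}_t x)(u)=\min\{x(v):u\preceq_t v\},$$
with $\max\emptyset=0$ and $\min\emptyset=1$. Both are states, and $\mathrm{lo}_t x\le x\le \mathrm{hi}_t x$ pointwise.

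**Proposition 2.** *A state $y$ is a $t$-successor of $x$ iff $\mathrm{lo}_t x\le y\le\mathrm{hi}_t x$. Moreover, any assignment to a subset of the nodes that respects $\preceq$ and lies between these bounds extends to a $t$-successor.*

*Proof.* Let $x=z_0,\dots,z_t=y$ be successively adjacent, and let $u\preceq_t v$. Choose $t$ rising arrows $u_1\to v_1,\dots,u_t\to v_t$ in order along the path from $u$ to $v$. Then
$$x(u)\le z_0(u_1)\le z_1(v_1)\le z_1(u_2)\le\dots\le z_t(v_t)\le y(v).$$
Symmetrically, $y(u)\le x(v)$. This gives both bounds.

Conversely, the bounds say that $\mathrm{lo}_t x\le y$ and $\mathrm{lo}_t y\le x$. Put $z_s=\max(\mathrm{lo}_s x,\mathrm{lo}_{t-s}y)$, so that $z_0=x$ and $z_t=y$. For a rising arrow $u\to v$, the relation $u'\preceq_s u$ implies $u'\preceq_{s'}v$ for all $s'\le s+1$. Hence $z_s(u)\le z_{s+1}(v)$ and $z_{s+1}(u)\le z_s(v)$, so consecutive states are adjacent.

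Finally, given a partial assignment $\eta$ as described, let $y(v)$ be the maximum of $(\mathrm{lo}_t x)(v)$ and all defined values $\eta(u)$ with $u\preceq v$. This is a state extending $\eta$. It is at most $\mathrm{hi}_t x$, because the latter is a state that dominates both $\eta$ and $\mathrm{lo}_t x$. ∎

Call $\psi$ *monotone* if increasing a state preserves its truth. By Proposition 2, for monotone $\psi$,
$$x\models\Diamond^t\psi\iff \mathrm{hi}_t x\models\psi,\qquad x\models\Box^t\psi\iff \mathrm{lo}_t x\models\psi. \tag{1}$$
The formulas $\Diamond^t\psi$ and $\Box^t\psi$ are again monotone.

### 5.2 The Tree of a Word

Fix $m\ge1$, the number of sets to be stored, and put
$$q=2m+1,\qquad R=q+1,\qquad L=2R+2 .$$

A *branch* consists of a *track* and a *stub*. The track is a path of rising arrows, with one node of each rank in a given interval. The stub is a further path of rising arrows. It leaves the track at the node of rank $f$, and its own nodes have ranks $f+1,\dots,f'$. The stub node of rank zero is the *port*.

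```
track:  bottom -> ... -> rank f -> ... -> rank R -> ... -> top
                           |
                           v
stub:                   rank f+1 -> ... -> port -> ... -> rank f'
```

Let $w=w_1\dots w_n\in\{0,1\}^+$. The tree has a *block* for each position $j\in[n]$, containing the following branches.

| Branch | Track ranks | $f$ | $f'$ |
|---|---|---|---|
| data branch $a$, for $1\le a\le 2m$ | $R-L,\dots,R+L$ | $-a-1$ | $a$ |
| letter branch $q$, present only if $w_j=1$ | $-R,\dots,R$ | $-q-1$ | $q$ |
| branch $Z$ | $-R,\dots,R$ | $-2$ | $q$ |
| branch $S$ | $-R,\dots,R+1$ | $-2$ | $q$ |

The data branches will store sets. The branches $Z$ will select a position, and the branches $S$ a suffix.

Block $j$ also has a node $b_j$ of rank $-1$ and two nodes $e_j,p_j$ of rank zero. For each of its branches other than $S$, it has a *connector* of rank zero. The remaining arrows are as follows.

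- A directed path starts at $b_j$ and runs through the connectors of the block in a fixed order. Each connector has an arrow to the port of its branch.
- There are arrows $b_j\to e_j\to p_j$, and an arrow from $p_j$ to the port of $S$.
- For $j>1$ there is an arrow $p_{j-1}\to e_j$.

This is a ranked tree with degrees at most three. Rooting it at $e_1$ gives an implication tree $\mathcal M_m(w)$ with $\Theta(m^2n)$ variables. Our formulas mention only $p=p_n$.

These structures arise from straightline programs as in [11]. Start with all variables zero. At tick $j$, generate block $j$ from parent to child using the two programs following Definition 1, reusing the same variable names at every tick. Set unused variables and the scratch bit to zero. The only value read from the previous tick is $p_{j-1}$. Under synchronous perfect recall, the structure at time $n$ is $\mathcal M_m(w)$ together with some constant variables. For fixed $m$ and $w=0^n$, every tick executes the same code.

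### 5.3 Reading a Track

For a branch name $\gamma$, let $x[\gamma,r]$ be the set of positions $j$ such that the rank $r$ node of track $\gamma$ in block $j$ *either has value 1 in $x$ or does not exist*. For $1\le a\le q$ and $r\in\{R,R+1\}$, define
$$\mathit{read}_{a,r}=\Diamond^{r+a+1}\,\Box^{2a+1}\,\Diamond^{a+1}\,\Box\,p .$$
The exponents act as an address. They discard the branches whose stubs end too low or start too low.

**Proposition 3.** *The formula $\mathit{read}_{a,r}$ holds at $x$ iff there is a position $j$, called a witness, with*
$$j\in x[a,r]\cap x[Z,r]\quad\text{and}\quad\{j,\dots,n\}\subseteq x[S,r].$$

*Proof.* Put $x_1=\mathrm{hi}_{r+a+1}x$, $x_2=\mathrm{lo}_{2a+1}x_1$ and $x_3=\mathrm{hi}_{a+1}x_2$. By (1), the formula holds iff $(\mathrm{lo}_1x_3)(p)=1$. The nodes of negative rank below $p$ are exactly the $b_j$. So the formula holds iff $x_3(b_j)=1$ for some $j$.

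The value $x_3(b_j)$ is the minimum of $x_2$ over the nodes above $b_j$ of rank at least $a$. These nodes lie on the stubs of block $j$ and on the $S$-stubs of later blocks. Such a stub contributes only if $f'\ge a$. It then contributes $x_2(v)$, where $v$ is its node of rank $a$.

The value $x_2(v)$ is the maximum of $x_1$ over the nodes below $v$ of rank at most $-a-1$. Nodes below $v$ outside its branch have rank at least $-1$, so they do not count. Those inside the branch form a rising path starting at rank at most $-R\le -a-1$. Hence $x_2(v)=x_1(u)$, where $u$ is the node of rank $-a-1$ on this path.

Finally, $x_1(u)$ is the minimum of $x$ over the nodes above $u$ of rank at least $r$. All stub nodes have rank less than $R$. If $f<-a-1$, then $u$ is on the stub, so $x_1(u)=1$. Otherwise $u$ is on the track. Then $x_1(u)$ is the value of the track node of rank $r$, or 1 if there is none.

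A branch therefore imposes a condition only if $f'\ge a$ and $f\ge-a-1$. These inequalities always hold for $Z$ and $S$. For a numbered branch $c$ they say that $c=a$. ∎

## 6 From Monadic Formulas to Knowledge Formulas

### 6.1 Comparing Tracks

For a data branch $a$, write
$$D_a(x)=x[a,R-L],\qquad U_a(x)=x[a,R+L]$$
for the sets at the bottom and top of its tracks. Every set $x[a,r]$ with $R-L\le r\le R+L$ lies between these two.

Every node comparable with a track node belongs to the same branch. A stub node exceeds a track node in rank by at most $q-(R-L)=L-1$. So for $t\ge L$, the bounds of Proposition 2 on a track depend only on that track. Nodes of distinct tracks are incomparable, so the values of a $t$-successor can be chosen independently on each track. Apart from being nondecreasing along each track, they are restricted as follows.

- **(A)** For $t\ge L$, the tracks $q$, $Z$ and $S$ are unrestricted, since their ranks span less than $L$.
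- **(B)** For $t=L$, a successor $y$ satisfies $D_a(x)\subseteq y[a,R]\subseteq U_a(x)$ for each data branch $a$. The two extremes are attained by $\mathrm{lo}_Lx$ and $\mathrm{hi}_Lx$.
- **(C)** For $t=2L$, the only restrictions on the tracks of data branch $a$ are $D_a(x)\subseteq U_a(y)$ and $D_a(y)\subseteq U_a(x)$.

For distinct data branches $a,c$, define
$$\begin{aligned}
\mathit{sub}_{a,c}&=\neg\Diamond^L(\mathit{read}_{a,R}\land\neg\mathit{read}_{c,R}),\\
\mathit{one}_{a}&=\Diamond^L(\mathit{read}_{a,R}\land\neg\mathit{read}_{q,R}),\\
\mathit{later}_{a,c}&=\Diamond^L(\mathit{read}_{a,R}\land\neg\mathit{read}_{c,R+1}).
\end{aligned}$$

**Proposition 4.** *At any state $x$:*

1. *$\mathit{sub}_{a,c}$ holds iff $U_a(x)\subseteq D_c(x)$.*
2. *$\mathit{one}_a$ holds iff $w_j=1$ for some $j\in U_a(x)$.*
3. *If $D_c(x)=U_c(x)$, then $\mathit{later}_{a,c}$ holds iff some $j\in U_a(x)$ exceeds all elements of $D_c(x)$.*

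*Proof.* Let $y$ be an $L$-successor of $x$, and let $j$ witness $\mathit{read}_{a,R}$ at $y$. By (B), $j\in U_a(x)$. By Proposition 3:

- if $j\in D_c(x)$, then $j$ also witnesses $\mathit{read}_{c,R}$;
- if $w_j=0$, then block $j$ has no letter branch, so $j$ also witnesses $\mathit{read}_{q,R}$;
- if $j'\ge j$ and $j'\in D_c(x)$, then $j'$ witnesses $\mathit{read}_{c,R+1}$.

The last item uses $y[c,R]\subseteq y[c,R+1]$, $y[S,R]\subseteq y[S,R+1]$ and $y[Z,R+1]=[n]$. Thus each of the three $\Diamond^L$ formulas can hold only if there is some $j\in U_a(x)$ that, respectively, lies outside $D_c(x)$, has $w_j=1$, or exceeds all elements of $D_c(x)$.

Conversely, take any $j\in U_a(x)$. Choose an $L$-successor $y$ that agrees with $\mathrm{hi}_Lx$ on the tracks $a$ and with $\mathrm{lo}_Lx$ on the other data tracks. By (A), we may also make all letter tracks zero and arrange that
$$y[Z,R]=\{j\},\qquad y[S,R]=y[S,R+1]=\{j,\dots,n\}.$$
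Then $\mathit{read}_{a,R}$ holds at $y$. The formula $\mathit{read}_{c,R}$ holds there iff $j\in D_c(x)$, and $\mathit{read}_{q,R}$ holds iff $w_j=0$. Under the hypothesis of part 3, $y[c,R+1]=x[c,R+1-L]=D_c(x)$. So $\mathit{read}_{c,R+1}$ holds at $y$ iff $D_c(x)$ has an element $j'\ge j$. This proves all three converses. ∎

### 6.2 Quantifiers

We present monadic second-order logic (MSO) on words using only variables for sets of positions. There are three kinds of atomic formula:

- $X\subseteq Y$;
- $\mathrm{One}(X)$, meaning that some position in $X$ carries the letter 1;
- $\mathrm{Later}(X,Y)$, meaning that some element of $X$ exceeds all elements of $Y$.

Singletons are definable from inclusion, and on singletons $\mathrm{Later}$ is the order. So we may freely use position variables, order and successor, at a constant factor in length, quantifier depth and number of variables.

**Theorem 1.** *Let $\theta$ be an MSO sentence of quantifier depth $d$ using only the variable names $X_1,\dots,X_m$. In polynomial time one can construct a two-agent formula $\theta^*$ over the single variable $p$, of length $O(m^2|\theta|)$ and depth $O(m(d+1))$, such that for every $w\in\{0,1\}^+$ and every world $\alpha$ of $\mathcal M_m(w)$,*
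$$\mathcal M_m(w),\alpha\models\theta^*\iff w\models\theta .$$

*Proof.* Represent $X_i$ by the data branches $2i-1$ and $2i$, and put
$$\mathit{set}_i=\mathit{sub}_{2i-1,2i}\land\mathit{sub}_{2i,2i-1}.$$
By Proposition 4, this holds at a state iff
$$U_{2i-1}\subseteq D_{2i}\subseteq U_{2i}\subseteq D_{2i-1}\subseteq U_{2i-1},$$
that is, iff all four sets are equal. We then say that $X_i$ is *settled*, and call this set its *value*. By (C), a variable that is settled both at a state and at one of its $2L$-successors has the same value at both.

Translate $X_i\subseteq X_l$ as $\mathit{sub}_{2i-1,2l}$, $\mathrm{One}(X_i)$ as $\mathit{one}_{2i-1}$, and $\mathrm{Later}(X_i,X_l)$ as $\mathit{later}_{2i-1,2l}$. The two branch numbers are distinct even when $i=l$. Let the translation commute with boolean connectives. For quantifiers, put
$$(\exists X_i\,\psi)^*=\Diamond^{2L}\bigl(H\land\Diamond^{2L}(H\land\mathit{set}_i\land\psi^*)\bigr),$$
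where $H$ is the conjunction of $\mathit{set}_l$ over the variables $X_l$ free in $\exists X_i\,\psi$.

We show by induction that, at any state $x$ where all free variables of a formula are settled, its translation holds iff the formula is true in $w$ under their values. The atomic cases are Proposition 4, and the boolean cases are immediate.

Suppose that $(\exists X_i\,\psi)^*$ holds at $x$, through successive $2L$-successors $y$ and $z$. Each free variable is settled at $x$, $y$ and $z$, so its value is unchanged. At $z$ the variable $X_i$ is also settled, and $\psi^*$ holds. By induction, the value of $X_i$ at $z$ witnesses $\exists X_i\,\psi$.

Conversely, suppose that $B\subseteq[n]$ witnesses $\exists X_i\,\psi$. By (C), there is a $2L$-successor $y$ of $x$ with $D_a(y)=\emptyset$ and $U_a(y)=[n]$ for $a=2i-1,2i$, and with all other data tracks unchanged. By (C) again, $y$ has a $2L$-successor $z$ at which $X_i$ is settled with value $B$, and the other data tracks are still unchanged. The formula $H$ holds at $y$ and $z$, and $\psi^*$ holds at $z$ by induction.

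For a sentence, the hypothesis on free variables is vacuous, so the equivalence holds at every world. Each atom or quantifier contributes length $O(m^2)$ and depth $O(m)$, which gives the stated bounds. ∎

## 7 Lower Bound Results

### 7.1 Short Formulas for Long Inputs

We adapt the method of Frick and Grohe [8] for comparing large numbers by short formulas. We give the details because we need a binary alphabet and a bounded number of variable names.

The *token with label $t$* is the word $\langle t\rangle=01^t$. We identify an occurrence of a token with its first position. For $0\le i<\mathrm{tow}(t)$, define the code $c_t(i)$ by $c_0(0)=\langle0\rangle$ and
$$c_t(i)=\langle t\rangle\,c_{t-1}(i_1)\cdots c_{t-1}(i_l),\qquad\text{where } i=2^{i_1}+\dots+2^{i_l},\quad i_1<\dots<i_l .$$

By induction, $c_t(i)$ has at most $i+1$ tokens. Substituting this into the recursion gives $O(\log^2N)$ tokens for $i<N$. Substituting again gives $O(\log N(\log\log N)^2)$. So for $h=\log^*N$ and $i<N$, the word $c_h(i)$ has length $O(\log^2N)$.

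Fix $h\ge1$, and call tokens with labels $h+1,\dots,h+4$ *markers*. Consider words consisting of markers, each followed by at most one code $c_h(i)$. By iterating the successor relation, a formula of length $O(t+1)$ can say that a position starts a token with label exactly $t$, or at least $t$.

For $1\le t\le h+1$, let $\mathrm{child}_t(y,y')$ say that $y'>y$ starts a token with label $t-1$, and that no token with label at least $t$ starts strictly between $y$ and $y'$. If $y$ starts a code $c_t(i)$, this selects its immediate subcodes. If $y$ is a marker and $t=h+1$, it selects the code following $y$. Let $\mathrm{eq}_0$ be true, and define
$$\begin{aligned}\mathrm{eq}_t(y,z)=\forall y'\,\forall u\,\bigl[&\bigl((\mathrm{child}_t(y,y')\land u=z)\lor(\mathrm{child}_t(z,y')\land u=y)\bigr)\\ &\Rightarrow\exists z'\,(\mathrm{child}_t(u,z')\land\mathrm{eq}_{t-1}(y',z'))\bigr].\end{aligned}$$
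This says that every child of either argument matches a child of the other. By induction, for $t\le h$ it tests whether two codes of level $t$ denote the same number. Hence $\mathrm{eq}_{h+1}$, applied to two markers followed by codes, tests whether these codes are equal. It has length $O(h^2)$ and quantifier depth $O(h)$.

Now let $F$ be a propositional formula in conjunctive normal form, with variables numbered $0,\dots,N-1$, where $N\ge3$. Put $h=\log^*N$. The word $w_F$ begins with a *declaration* $\langle h+1\rangle c_h(i)$ for each variable $i$. Each clause is then written as $\langle h+2\rangle$ followed by its literals. A positive literal on variable $i$ is written $\langle h+3\rangle c_h(i)$, and a negative one $\langle h+4\rangle c_h(i)$. If $F$ has $s$ variables, clauses and literal occurrences in total, then $N\le|w_F|=O(s\log^2N)$.

Let $\mathrm{sat}_h(X)$ say that for each clause marker $y$ there are a literal marker $z>y$ and a declaration marker $u$ such that:

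- no clause marker lies strictly between $y$ and $z$;
- $\mathrm{eq}_{h+1}(z,u)$ holds;
- $u\in X$ iff $z$ marks a positive literal.

This holds in $w_F$ iff $F$ is satisfied by making true exactly the variables whose declaration markers lie in $X$. It has length $O(h^2)$ and quantifier depth $O(h)$.

In all MSO formulas of this section, including those below, the number of free variables of any subformula is bounded by an absolute constant. After renaming bound variables, they therefore all use some fixed number $m$ of names. We fix this $m$ and write $\mathcal M(w)$ for $\mathcal M_m(w)$. It has $\Theta(n)$ variables, where $n=|w|$.

### 7.2 Running Time

**Theorem 2.** *Consider model checking of two-agent formulas $\phi$ over the single variable $p$ in the implication trees $\mathcal M(w)$, given as structured models. Let $n=|w|$, and let $k$ be the depth of $\phi$.*

1. *The problem is PSPACE-complete, even for $w\in 0^+$.*
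2. *It is NP-hard for formulas of depth $O(\log^*n)$ and length $O((\log^*n)^2)$.*
3. *There is $\varepsilon>0$ such that, unless P = NP, it cannot be solved in time $\mathrm{tow}(\lfloor\varepsilon k\rfloor)\cdot(n+|\phi|)^{O(1)}$. Under the same assumption, it cannot be solved in time $g(|\phi|)\cdot n^{O(1)}$ for any elementary function $g$.*

*Proof.* Recursive evaluation, enumerating assignments at each knowledge operator, uses polynomial space.

For hardness in part 1, take a closed quantified boolean formula with variables $v_1,\dots,v_n$. Represent an assignment by a set of positions of $0^n$. The $i$th position is defined by a formula of length $O(i)$, by iterating successor. Replace $v_i$ by the statement that the current set contains this position. Replace a quantifier over $v_i$ by a quantifier over the sets that agree with the current set at all other positions. Two names, used alternately, suffice for these sets. Bind the initial set existentially, and apply Theorem 1.

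For part 2, Theorem 1 shows that $F$ is satisfiable iff $\mathcal M(w_F)\models(\exists X\,\mathrm{sat}_h(X))^*$. This formula has length $O(h^2)$ and depth at most $Ch$ for a constant $C$, where $h=\log^*N\le\log^*n$.

For part 3, take $\varepsilon=1/(2C)$. On the instances from part 2,
$$\mathrm{tow}(\lfloor\varepsilon k\rfloor)\le\mathrm{tow}(h-1)<N .$$
An elementary function $g$ is bounded by a fixed number of iterated exponentials, so also $g(|\phi|)\le\mathrm{tow}(h-1)<N$ for large $h$. Either algorithm would therefore decide satisfiability in polynomial time. ∎

Together with Proposition 1, this shows that the optimal tower height on these trees is $\Theta(k)$, unless P = NP.

### 7.3 Binary Decision Diagrams

Say that a boolean circuit or BDD over $V$ *represents* $\phi$ in $\mathcal M$ if it gives the truth value of $\phi$ at every world. Its values on other assignments are arbitrary.

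The method of [11] projects the worlds and the sets $O_i$ onto a subset of the variables, chosen so that the truth of $\phi$ is preserved at each world. It then constructs a BDD for the projected worlds at which $\phi$ fails. The complement of this BDD has the same size and represents $\phi$ in the original structure. So a lower bound on representations applies however the subset is chosen.

We prove the bound for a more general class of circuits. A *DNNF* is a circuit of AND and OR gates over literals and constants, in which the subcircuits entering any AND gate have disjoint sets of variables. An ordered BDD converts to a DNNF of linear size, whatever its variable order.

We use the following result of Bova, Capelli, Mengel and Slivovsky [4, Theorems 1 and 4]. There is an infinite family of graphs of bounded degree such that, for a member with $N$ vertices and edge set $E$, every DNNF equivalent to $\bigwedge_{\{u,v\}\in E}(u\lor v)$ has size $2^{\Omega(N)}$.

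**Theorem 3.** *For infinitely many $n$, there are a word $w$ of length $n$ and a two-agent formula $\phi$ over $p$, of depth $O(\log^*n)$ and length $O((\log^*n)^2)$, such that every DNNF or ordered BDD representing $\phi$ in $\mathcal M(w)$ has size $2^{\Omega(n/\log^2n)}$.*

*Proof.* Let $F$ be one of the formulas just described, and let $w=w_F$. Since degrees are bounded, $N\le n=O(N\log^2N)$, so $N=\Omega(n/\log^2n)$. Using the translation from the proof of Theorem 1, put
$$\phi=\Diamond^{2L}\bigl(\mathit{set}_1\land\mathrm{sat}_h(X_1)^*\bigr).$$

For a set $B$ of declaration markers, define an assignment $\alpha_B$ as follows. It gives value 1 to the top node of track 1 in the blocks $j\in B$, and to the top node of track 2 in all blocks. All other variables, including midpoints, get value 0. Top nodes have no outgoing arrows, so $\alpha_B$ is a world.

Its state has $U_1=B$, $U_2=[n]$ and $D_1=D_2=\emptyset$. By (C), the values with which $X_1$ can be settled at a $2L$-successor are exactly the subsets of $B$. Thus $\phi$ holds at $\alpha_B$ iff some subset of $B$ satisfies $F$. As $F$ is monotone, this holds iff $B$ satisfies $F$.

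The worlds $\alpha_B$ differ only in $N$ variables, one for each variable of $F$. Substituting their common values for all other variables turns any DNNF representing $\phi$ into a DNNF for $F$, without increasing its size. ∎

By contrast, the set of worlds of $\mathcal M(w)$ has a BDD of size $O(n)$, obtained by ordering the variables block by block.

### 7.4 Messages across a Single Variable

In $\mathcal M(uv)$, the blocks of $u$ are conditionally independent of the blocks of $v$ given the single variable $p_{|u|}$. A method that eliminates the blocks of $u$ replaces them by a summary. This summary may depend on $u$ and the formula, but not on $v$. Together with $v$ and the formula, it must determine the answer. The next bound holds for any encoding of summaries and any amount of computation.

**Theorem 4.** *For each $h\ge1$ there is a two-agent formula $\phi_h$ over $p$, of depth $O(h)$, for which any such summary requires at least $\mathrm{tow}(h)$ bits on some word $u$.*

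*Proof.* Using $\mathrm{eq}_{h+1}$, write an MSO sentence saying that two distinct declarations carry the same number. Let $\phi_h$ be its translation. For $B\subseteq\{0,\dots,\mathrm{tow}(h)-1\}$, let $u_B$ consist of $\langle h+2\rangle$ followed by one declaration for each member of $B$.

Suppose $i\in B\setminus B'$, and let $v$ be the declaration of $i$. By Theorem 1, $\phi_h$ holds at every world of $\mathcal M(u_Bv)$ and at no world of $\mathcal M(u_{B'}v)$. Hence the $2^{\mathrm{tow}(h)}$ words $u_B$ need pairwise distinct summaries. ∎

## 8 Related Work and Conclusion

Model checking of epistemic variable structures is known to be PSPACE-hard in general [17], and it is PSPACE-complete when the worlds are given by a BDD [3]. The reduction in [3] uses independent variables, with an atom for each quantified variable and an agent for each quantifier block. Its hardness comes from long formulas, since for independent variables the method of [11] retains only the atoms of the formula. De Haan and van de Pol [9] prove PSPACE-hardness with two agents and two atoms for dynamic epistemic logic, where event models are part of the input. Non-elementary bounds are known for temporal epistemic logic with perfect recall in general finite environments [5, 12]. These results do not give non-elementary bounds for a boolean dependency tree at a given time.

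The closest results on structural restrictions concern quantified boolean formulas. Towers of exponentials are necessary as a function of width and alternation, under standard assumptions [7, 14], and the problem is PSPACE-complete at some constant treewidth [2]. That hardness does not extend to trees of binary boolean constraints, since quantified 2-CNF is decidable in linear time [1]. Knowledge operators differ in that they quantify repeatedly over the same variables, under the same constraints. Theorem 1 shows that two such operators give the power of MSO on words already at treewidth one. The passage from MSO to non-elementary bounds is due to Frick and Grohe [8], and the circuit lower bound we transfer is from [4].

The hiding operation of Section 4 is essentially the marginalization of Wilson and Mengin [18]. Milch and Koller [13] use d-separation to evaluate nested probabilistic beliefs in Bayesian nets. Our hardness results apply there too. If nondeterministic choices are replaced by fair coins, every world has positive probability, so knowledge is belief with probability one. By Theorems 1 and 2, it is PSPACE-hard to distinguish probability zero from probability one for a nested two-agent belief formula in a tree-shaped boolean Bayesian net.

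Both the second agent and the branching of the tree are needed for the tower. With one agent, the 1-type of a world determines all formulas, so the algorithm of Proposition 1 can use 1-types at every depth. On a directed path, with two agents and one atom, each level of nesting adds to the relevant set of [11] at most the nearest observation of each agent on each side of each member. At most $5^k$ variables remain, so the cost is elementary in $k$.

Our bounds concern the worst case, and are consistent with the speedups reported in [11]. They leave open the exact constant in the height of the tower. Our construction also uses both tables $v\le u$ and $v\ge u$. We do not know whether the dependence on depth is elementary, for formulas with one atom, when only $v\le u$ is allowed, as in a broadcast where messages can be lost but never invented.
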